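# A note on using two-point models to obtain local quadratic convergence of barrier function methods with one evaluation per subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical barrier function method accepts a point once the gradient of the barrier function is of the order of the barrier parameter $\mu$. Conn, Gould and Toint argued that two Newton-like steps meet this test if $\mu$ is reduced with order less than $4/3$. We show that, near a solution, the test can be met while $\mu$ is squared at every outer iteration after the first. Each iteration uses one evaluation of the problem functions and their first two derivatives, and one factorization. We assume six continuous derivatives, a nonempty active set with independent gradients, and strong second-order sufficiency. If strict complementarity fails, the weakly active constraints are given weight $\mu^2$. No deterministic method using such evaluations can guarantee an order above two independently of the dimension. At a non-degenerate vertex we attain every order below $(3+\sqrt{33})/4\approx2.186$, and no order above this can be guaranteed under the same smoothness. For methods without memory the corresponding threshold is $3/2$.

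**Keywords:** nonlinear optimization, barrier functions, order of convergence.

**Mathematics Subject Classifications:** 65K05, 90C30, 90C51.

## 1 Introduction

This note concerns the problem

$$\underset{x\in\Re^n}{\text{minimize}}\quad f(x)\quad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\ldots,m,\tag{1.1}$$

and its solution by means of the barrier function

$$\Psi(x,\mu)=f(x)-\sum_{i=1}^m w_i(\mu)\log c_i(x).\tag{1.2}$$

The traditional weights are $w_i(\mu)=\mu$ (Fiacco and McCormick, 1968). For each member of a decreasing sequence $\{\mu_k\}$, an inner iteration seeks a point $x_k$ with

$$c(x_k)>0\quad\text{and}\quad\|\nabla_x\Psi(x_k,\mu_k)\|\le\kappa\mu_k,\tag{1.3}$$

where $\kappa>0$ is fixed. We say that $\mu$ is reduced with *order* $\tau$ if $\mu_{k+1}=\mu_k^\tau$. An *evaluation* supplies the values, gradients and Hessians of $f$ and of each $c_i$ at one point. We ask how large $\tau$ may be when each subproblem is allowed a single evaluation.

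The standard Newton step from $x_k$ for the next subproblem is usually infeasible (M. H. Wright, 1995). Conn, Gould and Toint (1993) repaired it by keeping the old multiplier estimates in the Newton matrix. They argued that this alternative step, followed by one standard step, restores (1.3) when $\mu_k=o(\mu_{k+1}^{3/4})$. This allows orders below $4/3$, at the price of two evaluations and two factorizations. Superlinear rates for related primal methods are due to Dussault (1995), Wright and Jarre (1999) and S. J. Wright (2001). Faster extrapolation schemes are available when derivatives of order three or more are computed (Dussault, 2005).

Other work replaces (1.3) by a test on the primal-dual residual. Under strict complementarity, Gould, Orban, Sartenaer and Toint (2001) meet such a test with one Newton step for every order below two. Heeman and Forsgren (2025) obtain every order below $p+1$ from derivatives of order $p+1$. Quadratically convergent primal-dual iterations are given by Yamashita and Yabe (1996). These results do not provide (1.3). An error $\epsilon$ in a strongly active constraint changes $\nabla_x\Psi$ by about $\epsilon/\mu$, so that (1.3) calls for constraint values accurate to $O(\mu^2)$, whereas a primal-dual test needs only a fraction of $\mu$.

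We show that (1.3) can nevertheless be met at every point evaluated, with order two. Each outer iteration uses one evaluation, one factorization of the alternative Newton matrix of Conn *et al.*, and four solves. The result is local, and assumes six continuous derivatives, a nonempty active set with independent gradients, and strong second-order sufficiency. The weights are the traditional ones, except that any weakly active constraint receives weight $\mu^2$. We know of no earlier method that meets (1.3) at this rate per evaluation.

We also prove matching limits for deterministic methods. The thresholds, whose precise meaning is given in Theorems 4.5, 5.1 and 5.2, are as follows.

| Setting | Orders attained | Orders that cannot be guaranteed |
|---|---|---|
| Only the latest evaluation is used | $\tau<3/2$ | $\tau>3/2$ |
| Any memory, guarantee independent of $n$ | $\tau\le2$ | $\tau>2$ |
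| Any memory, non-degenerate vertex, six bounded derivatives | $\tau<(3+\sqrt{33})/4$ | $\tau>(3+\sqrt{33})/4$ |

Several ingredients have a history. Hermite interpolation at earlier iterates is classical for scalar equations (Traub, 1964), and Schnabel and Chow (1991) use past iterates to add higher-order terms to a quadratic model. Reducing residuals in proportion to $\mu$ is familiar from infeasible interior-point methods (Kojima, Megiddo and Mizuno, 1993), as is the reuse of a factorization (Wright and Zhang, 1996). Smaller weights for degenerate constraints are in the spirit of Jittorntrum and Osborne (1980). Our contribution is to combine these so that the iterates stay close enough to a line for one-dimensional interpolation to work in $n$ dimensions.

Notation and assumptions are collected in Section 2. The method is derived in Section 3 and analysed in Section 4, and Section 5 establishes the limits.

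## 2 Notation

We write $g=\nabla f$ and $a_i=\nabla c_i$. The matrix $A(x)$ has rows $a_i(x)^T$, and $H(x,\lambda)=\nabla^2f(x)-\sum_i\lambda_i\nabla^2c_i(x)$. The diagonal matrix with entries $d_i$ is $D[d_i]$. Norms are Euclidean, or are the induced norms of multilinear maps.

Let $z^*=(x^*,\lambda^*)$ be a Kuhn-Tucker pair for (1.1). The strongly active, weakly active and inactive constraints are indexed by

$$\mathcal S=\{i:\lambda_i^*>0\},\qquad\mathcal W=\{i:c_i(x^*)=\lambda_i^*=0\},\qquad\mathcal I=\{i:c_i(x^*)>0\},$$

and $\mathcal A=\mathcal S\cup\mathcal W$. We make the following assumptions.

**AS1.** The functions $f$ and $c_i$ are six times continuously differentiable on a closed ball $B$ centred at $x^*$.

**AS2.** The set $\mathcal A$ is nonempty, and the vectors $a_i(x^*)$, $i\in\mathcal A$, are linearly independent.

**AS3.** The matrix $H(x^*,\lambda^*)$ is positive definite on $\{p:a_i(x^*)^Tp=0,\ i\in\mathcal S\}$.

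Except in Section 5.2, the weights are

$$w_i(\mu)=\mu\quad(i\notin\mathcal W),\qquad w_i(\mu)=\mu^2\quad(i\in\mathcal W).\tag{2.1}$$

Under strict complementarity $\mathcal W$ is empty, and these are the traditional weights. Section 4.1 shows how $\mathcal W$ is found otherwise. For strictly feasible $x$ we put $\lambda_i(x,\mu)=w_i(\mu)/c_i(x)$, so that

$$\nabla_x\Psi(x,\mu)=g(x)-A(x)^T\lambda(x,\mu).$$

A point satisfying (1.3) for a given $\mu$ is called *acceptable* for $\mu$.

In Section 4, the constants $C$ and $K$, those implied by $O(\cdot)$ and $\Theta(\cdot)$, and the meaning of "small" depend only on the following *data*:

- $\kappa$, $m$ and the radius of $B$;
- upper bounds on $B$ for the $|c_i|$ and for the derivatives of orders one to six of $f$ and the $c_i$;
- positive lower bounds for $\lambda_i^*$ ($i\in\mathcal S$), for $c_i(x^*)$ ($i\in\mathcal I$), for the singular values of $A_{\mathcal A}(x^*)$, and for the curvature in AS3.

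They may also depend on $\tau$ where it appears. They do not otherwise depend on $n$.

## 3 Motivation

The step from $x_k$ to $x_{k+1}$ has length of order $\mu_k$. Quadratic Taylor models therefore predict the new constraint values to within $O(\mu_k^3)$. As we need accuracy $O(\mu_{k+1}^2)$, this suggests an order of at most $3/2$.

The evaluation at $x_{k-1}$ is also available. Along the line through $x_{k-1}$ and $x_k$, quintic interpolation has an error of $O(\mu_k^3\mu_{k-1}^3)$. When $\mu$ is squared, this is $O(\mu_k^{9/2})$, which is smaller than the required $\mu_k^4$. The gain is lost, however, unless $x_{k+1}$ lies very close to that line.

We arrange this by aiming to keep the *scaled residual*

$$r_k=\nabla_x\Psi(x_k,\mu_k)/\mu_k$$

constant, instead of aiming at the minimizer of the next barrier function. The rule (1.3) asks only that $\|r_k\|\le\kappa$. Points that share a value of $r$ lie on one smooth curve ending at $x^*$, and successive points on such a curve are nearly collinear.

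### 3.1 Two-point models

Let $\phi$ be one of $f,c_1,\ldots,c_m$, and let $a\ne b$ be points at which it has been evaluated. Put $h=\|b-a\|$ and $u=(b-a)/h$, and write

$$x=a+su+y,\qquad u^Ty=0.$$

For $j=0,1,2$, let $p_j(s)$ be the polynomial of degree at most $5-2j$ that agrees with $\nabla^j\phi(a+su)$, and with its first $2-j$ derivatives in $s$, at $s=0$ and $s=h$. Thus $p_0$ is a scalar quintic, $p_1$ is a vector cubic, and $p_2$ is a linear interpolant of the two Hessians. All three are determined by the two evaluations. The *two-point model* of $\phi$ is

$$\tilde\phi(x)=p_0(s)+p_1(s)^Ty+\tfrac12y^Tp_2(s)y.\tag{3.1}$$

### 3.2 The iteration

For $z=(x,\lambda)$ and $\alpha\in[0,1]^{\mathcal W}$, define

$$G_\alpha(z)=\begin{pmatrix}g(x)-A(x)^T\lambda\\ c_i(x)\lambda_i\quad(i\notin\mathcal W)\\ \alpha_ic_i(x)+(1-\alpha_i)\lambda_i\quad(i\in\mathcal W)\end{pmatrix}.\tag{3.2}$$

Note that $G_\alpha(z^*)=0$ for every $\alpha$. At a strictly feasible $x$, with $\lambda=\lambda(x,\mu)$, we shall choose

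$$\alpha_i=\lambda_i/(c_i(x)+\lambda_i).\tag{3.3}$$

The Jacobian $G_\alpha'(z)$, taken with $\alpha$ fixed, is then a row scaling and reordering of

$$\begin{pmatrix}H(x,\lambda)&-A(x)^T\\D[\lambda_i]A(x)&D[c_i(x)]\end{pmatrix}.$$

This is the matrix of the alternative Newton step of Conn *et al.* (1993, equations (3.6) and (3.9)).

**Algorithm 3.1.** A sequence $\{\mu_k\}$ and a strictly feasible, evaluated point $x_0$ are given. For $k=0,1,\ldots$, perform the following steps.

1. Set $z_k=(x_k,\lambda(x_k,\mu_k))$ and $\sigma_k=\mu_{k+1}/\mu_k$. Let $G=G_\alpha$, with $\alpha$ given by (3.3) at $z_k$. Factorize $G'(z_k)$.
2. If $k=0$, model $f$ and the $c_i$ by their quadratic Taylor polynomials at $x_k$. Otherwise use (3.1) with $a=x_k$ and $b=x_{k-1}$. Let $\tilde G$ be (3.2) with the functions replaced by their models.
3. Starting from $z^0=z_k$, solve
$$G'(z_k)(z^{j+1}-z^j)=\sigma_kG(z_k)-\tilde G(z^j),\qquad j=0,1,2,3.\tag{3.4}$$
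4. Let $x_{k+1}$ be the $x$-part of $z^4$, and evaluate the problem functions there.

The evaluation in Step 4 serves both to check (1.3) and to build the next models. The *one-point variant* uses Taylor models at every iteration.

## 4 Rates of reduction

We first locate the acceptable points and bound the error in the models. We then analyse one outer iteration, and finally the whole sequence.

### 4.1 Acceptable points

**Lemma 4.1.** *Suppose that AS1–AS3 hold. If $\|z-z^*\|$ is small, then for every $\alpha\in[0,1]^{\mathcal W}$,*

$$\|G_\alpha'(z)^{-1}\|\le C,\qquad\|z-z^*\|\le C\|G_\alpha(z)\|,\tag{4.1}$$

$$G_\alpha(z)=G_\alpha'(z^*)(z-z^*)+O(\|z-z^*\|^2).\tag{4.2}$$

**Proof.** The Jacobian $G_\alpha'$ is Lipschitz continuous near $z^*$, uniformly in $\alpha$. This gives (4.2), and (4.1) follows once $G_\alpha'(z^*)^{-1}$ is bounded.

Let $G_\alpha'(z^*)(p,q)=(b,e)$ and $\epsilon=\|(b,e)\|$, with all functions evaluated at $z^*$. The equations are $Hp-A^Tq=b$ and

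$$\lambda_i^*a_i^Tp=e_i\ \ (i\in\mathcal S),\qquad c_iq_i=e_i\ \ (i\in\mathcal I),\qquad\alpha_ia_i^Tp+(1-\alpha_i)q_i=e_i\ \ (i\in\mathcal W).$$

Hence $a_i^Tp=O(\epsilon)$ on $\mathcal S$ and $q_i=O(\epsilon)$ on $\mathcal I$. The first equation and AS2 give $\|q\|\le C(\|p\|+\epsilon)$.

For $i\in\mathcal W$, solve for $a_i^Tp$ if $\alpha_i\ge\frac12$, and for $q_i$ otherwise. This shows that $q_ia_i^Tp\le2|e_i|\max(|q_i|,|a_i^Tp|)$. Therefore

$$p^THp=p^Tb+\sum_iq_ia_i^Tp\le C\epsilon(\|p\|+\epsilon).$$

By AS2, $p$ is within $O(\epsilon)$ of the subspace in AS3. Thus $\|p\|^2\le C\epsilon(\|p\|+\epsilon)$, and so $\|(p,q)\|\le C\epsilon$. ∎

**Lemma 4.2.** *Suppose that AS1–AS3 hold. There is a $\rho>0$, depending only on the data, with the following property. Let $\mu$ be small, let $x$ be acceptable for $\mu$ with $\|x-x^*\|\le\rho$, and put $z=(x,\lambda(x,\mu))$. Then, with $\alpha$ given by (3.3),*

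$$G_\alpha(z)=O(\mu),\qquad z-z^*=O(\mu),\qquad c_i(x)\ge\mu/C\quad\text{for all }i.\tag{4.3}$$

**Proof.** For small $\rho$ we have $\lambda_i=O(\mu)$ on $\mathcal I$. It follows from (1.3) that

$$A_{\mathcal A}(x)^T(\lambda_{\mathcal A}-\lambda_{\mathcal A}^*)=O(\|x-x^*\|+\mu).$$

By AS2, $z$ lies in the neighbourhood of Lemma 4.1.

The first block of $G_\alpha(z)$ is $\nabla_x\Psi(x,\mu)$. The components with $i\notin\mathcal W$ equal $\mu$, and those with $i\in\mathcal W$ equal

$$\frac{2c_i\lambda_i}{c_i+\lambda_i}\le\sqrt{c_i\lambda_i}=\mu.$$

So $G_\alpha(z)=O(\mu)$, and (4.1) gives $z-z^*=O(\mu)$. Finally, $c_i=w_i/\lambda_i$, where $\lambda_i=O(1)$ for all $i$ and $\lambda_i=O(\mu)$ on $\mathcal W$. ∎

From now on we fix $\rho\le1$ so that the ball of radius $3\rho$ about $x^*$ lies in $B$, and we write $B_\rho$ for the ball of radius $\rho$.

Acceptable points exist in $B_\rho$ for all sufficiently small $\mu$. Indeed, $x^*$ is a strict local minimizer and, by AS2, a limit of strictly feasible points. The minimizers of $\Psi(\cdot,\mu)$ over a small closed ball about $x^*$ therefore tend to $x^*$, and are eventually stationary.

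The set $\mathcal W$ need not be known in advance. If $x\in B_\rho$ satisfies (1.3) with the traditional weights, the proof of Lemma 4.2 gives $z-z^*=O(\sqrt\mu)$. For small $\mu$, therefore,

$$\mathcal W=\{i:\max(c_i(x),\mu/c_i(x))\le\mu^{1/4}\}.$$

This is an identification test of the kind studied by Facchinei, Fischer and Kanzow (1998). One further subproblem, solved with the weights (2.1), then provides $x_0$.

### 4.2 The error in the models

**Lemma 4.3.** *Suppose that AS1 holds, that $a\ne b$ lie in $B_\rho$, and that $L$ is the line through them. The model (3.1) has the same value, gradient and Hessian as $\phi$ at $a$ and at $b$. Its derivatives of orders one to six are bounded by $C$ within distance $3\rho$ of $x^*$. For $x\in B_\rho$ and $i=0,1$,*

$$\|\nabla^i(\phi-\tilde\phi)(x)\|\le C\big(\|x-a\|\,\|x-b\|+\operatorname{dist}(x,L)\big)^{3-i}.\tag{4.4}$$

**Proof.** At $y=0$, the derivative of $\tilde\phi$ taken $l$ times in $s$ and $j$ times in $y$ is $p_j^{(l)}(s)$, restricted to $u^\perp$. For $l+j\le2$ and $s\in\{0,h\}$, this equals the corresponding derivative of $\phi$. This proves the first claim.

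In Newton's form, the coefficients of $p_j$ are divided differences of $\nabla^j\phi(a+su)$ of order at most $5-2j$. They are bounded in terms of the derivatives of $\phi$, however small $h$ may be. This proves the second claim.

Let $E=\phi-\tilde\phi$ and $i\le2$. The function $t\mapsto\nabla^iE(a+tu)$ has zeros of multiplicity $3-i$ at $0$ and at $h$, and its derivative of order $6-2i$ is bounded. The point $a+su$ is within $3\rho$ of $x^*$. The remainder formula for Hermite interpolation thus gives

$$\|\nabla^iE(a+su)\|\le C|s(s-h)|^{3-i},\qquad i=0,1,2.$$

As $\nabla^3E$ is bounded, a Taylor expansion in $y$ yields

$$\|\nabla^iE(x)\|\le C(|s(s-h)|+\|y\|)^{3-i}.$$

It remains to note that $|s|\le\|x-a\|$, $|s-h|\le\|x-b\|$ and $\|y\|=\operatorname{dist}(x,L)$. ∎

For either type of model, Taylor's theorem at $x_k$ also gives

$$\|\nabla^i(\phi-\tilde\phi)(x)\|\le C\|x-x_k\|^{3-i},\qquad i=0,1.\tag{4.5}$$

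### 4.3 A single outer iteration

To measure how well the last two iterates line up with $x^*$, put

$$e_k=x_k-x^*-\sigma_{k-1}(x_{k-1}-x^*)\qquad(k\ge1).$$

Let $d_k=\mu_k\mu_{k-1}+\|e_k\|$ if iteration $k$ uses two-point models, and let $d_k=\mu_k$ if it uses Taylor models. Define

$$\theta_k=\mu_k+\frac{d_k^2}{\mu_{k+1}}+\frac{d_k^3+\mu_k^5}{\mu_{k+1}^2},\qquad v_k=\frac{z_k-z^*}{\mu_k}.\tag{4.6}$$

**Lemma 4.4.** *Suppose that AS1–AS3 hold, that $x_k\in B_\rho$ is acceptable for $\mu_k$, that $\sigma_k\le\frac12$, and that $\theta_k$ is small. If two-point models are used, suppose also that $\mu_{k-1}$ is small, that $\sigma_{k-1}\le\frac12$, and that $x_{k-1}\in B_\rho$ is acceptable for $\mu_{k-1}$ and differs from $x_k$.*

*Then $x_{k+1}$ is well defined and strictly feasible, lies in $B_\rho$, and differs from $x_k$. Moreover, for some $K\ge1$,*

$$\|r_{k+1}-r_k\|\le K\theta_k,\qquad\|v_{k+1}-v_k\|\le K\theta_k,\tag{4.7}$$

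$$\mu_{k+1}\mu_k+\|e_{k+1}\|\le K(d_k^2+\mu_k\mu_{k+1}).\tag{4.8}$$

**Proof.** We drop the index $k$ from $\mu$, $\sigma$, $d$ and $\theta$, and write $\mu_+=\mu_{k+1}$ and $x_+=x_{k+1}$. We also write $\hat z=(x_+,\hat\lambda)=z^4$.

*The four solves.* By Lemmas 4.1 and 4.2, $G'(z_k)^{-1}=O(1)$ and $G(z_k)=O(\mu)$. The maps $\tilde G$ and $G$ have the same value and Jacobian at $z_k$, and $\tilde G'$ is Lipschitz continuous.

Let $R_j=\tilde G(z^j)-\sigma G(z_k)$. Then $R_0=O(\mu)$, and (3.4) gives $z^{j+1}-z^j=O(\|R_j\|)$ and

$$R_{j+1}=\tilde G(z^{j+1})-\tilde G(z^j)-\tilde G'(z_k)(z^{j+1}-z^j).$$

By induction, $z^j-z_k=O(\mu)$ and $R_j=O(\mu^{j+1})$ for $j\le4$. In particular $x_+\in B_\rho$ and

$$\tilde G(\hat z)=\sigma G(z_k)+O(\mu^5).\tag{4.9}$$

*A first estimate of the new point.* Put $\epsilon=G(\hat z)-\sigma G(z_k)$. By (4.5) and (4.9), $\epsilon=O(\mu^2)$. From (4.1) we have $\|\hat z-z^*\|\le C(\mu_++\|\epsilon\|)$. Applying (4.2) at $\hat z$ and at $z_k$, we find that

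$$G'(z^*)\big[\hat z-z^*-\sigma(z_k-z^*)\big]=\epsilon+O(\|\hat z-z^*\|^2+\sigma\mu^2).$$

Hence

$$\hat z-z^*=\sigma(z_k-z^*)+O(\mu\mu_++\|\epsilon\|).\tag{4.10}$$

In particular, $x_+=(1-\sigma)x^*+\sigma x_k+O(\mu^2)$.

*The model error at the new point.* Suppose that two-point models are used, and let $L$ be the line through $x_{k-1}$ and $x_k$. Since

$$x^*=\frac{x_k-\sigma_{k-1}x_{k-1}}{1-\sigma_{k-1}}-\frac{e_k}{1-\sigma_{k-1}},$$

and the first term lies on $L$, we have $\operatorname{dist}(x^*,L)\le2\|e_k\|$. As $x_k\in L$, it follows that

$$\operatorname{dist}(x_+,L)\le2\|e_k\|+C\mu^2.$$

Lemma 4.2 also gives $\|x_+-x_k\|\,\|x_+-x_{k-1}\|\le C\mu_k\mu_{k-1}$. By (4.4), the models therefore have errors $O(d^3)$ in their values and $O(d^2)$ in their gradients at $x_+$. For Taylor models the same holds by (4.5).

In both cases $\mu^2\le d\le1$. Combining these errors with (4.9), we obtain $\epsilon=O(d^2)$ and, more precisely,

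$$g(x_+)-A(x_+)^T\hat\lambda=\mu_+r_k+O(d^2),\tag{4.11}$$

$$c_i(x_+)\hat\lambda_i=\mu_++O(d^3+\mu^5)\qquad(i\notin\mathcal W).\tag{4.12}$$

Now (4.10) improves to

$$\hat z-z^*=\sigma(z_k-z^*)+O(\mu\mu_++d^2)=\sigma(z_k-z^*)+O(\theta\mu_+).\tag{4.13}$$

The $x$-part of the first equality proves (4.8).

*Feasibility.* By (4.13), $x_+-x^*=O(\mu_+)$, so the inactive constraints remain bounded away from zero. For $i\in\mathcal A$, expand $c_i$ about $x^*$ at both $x_+$ and $x_k$. This gives $c_i(x_+)=\sigma c_i(x_k)+O(\theta\mu_+)$. Since $\sigma c_i(x_k)\ge\mu_+/C$ by (4.3),

$$c_i(x_+)=\sigma c_i(x_k)(1+O(\theta))\qquad(i\in\mathcal A).\tag{4.14}$$

For small $\theta$, therefore, $c_i(x_+)\ge\mu_+/C$ for all $i$. Also $c_i(x_+)<c_i(x_k)$ on the nonempty set $\mathcal A$, so that $x_+\ne x_k$.

*The multipliers.* Let $\lambda^+=\lambda(x_+,\mu_+)$. For $i\notin\mathcal W$, dividing (4.12) by $c_i(x_+)$ gives

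$$\hat\lambda_i-\lambda_i^+=O\big((d^3+\mu^5)/\mu_+\big)=O(\theta\mu_+).$$

For $i\in\mathcal W$, we have $\lambda_i(x_k,\mu)=O(\mu)$, and (4.14) gives

$$\lambda_i^+=\sigma^2\mu^2/c_i(x_+)=\sigma\lambda_i(x_k,\mu)+O(\theta\mu_+).$$

By (4.13) and $\lambda_i^*=0$, the same expression holds for $\hat\lambda_i$.

Thus $\lambda^+-\hat\lambda=O(\theta\mu_+)$. Replacing $\hat\lambda$ by $\lambda^+$ in (4.11) and (4.13), and dividing by $\mu_+$, we obtain (4.7). ∎

### 4.4 The sequence of outer iterations

Let $\tau_*=(3+\sqrt{33})/4$ be the positive root of $2\tau^2=3\tau+3$.

**Theorem 4.5.** *Suppose that AS1–AS3 hold and that the weights are given by (2.1). Let $\{\mu_k\}$ be a positive sequence with $\mu_{k+1}\le\frac12\mu_k$ for all $k$, and suppose that one of the following holds.*

*(a) Algorithm 3.1 is used, $\mu_1\ge\mu_0^{7/5}$, and $\mu_{k+1}\ge\mu_k^2$ for $k\ge1$.*

*(b) Algorithm 3.1 is used, $|\mathcal S|=n$, $\mu_1\ge\mu_0^{7/5}$, and $\mu_{k+1}\ge\mu_k^\tau$ for $k\ge1$, where $2\le\tau<\tau_*$.*

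*(c) The one-point variant is used, and $\mu_{k+1}\ge\mu_k^\tau$ for $k\ge0$, where $1<\tau<3/2$.*

*There is a $\mu_{\max}>0$, depending only on the data and on $\tau$, with the following property. If $\mu_0\le\mu_{\max}$ and $x_0\in B_\rho$ is strictly feasible with $\|\nabla_x\Psi(x_0,\mu_0)\|\le\frac12\kappa\mu_0$, then every iterate is well defined and satisfies (1.3). Moreover, $\|x_k-x^*\|=\Theta(\mu_k)$, and $(z_k-z^*)/\mu_k$ converges.*

**Proof.** We argue by induction. Suppose that $x_0,\ldots,x_k$ are acceptable and lie in $B_\rho$, and that Lemma 4.4 has applied at all earlier iterations. We claim that

$$\theta_k\le C\mu_k^\gamma\tag{4.15}$$

for fixed $C$ and $\gamma>0$.

Granting this, Lemma 4.4 applies at iteration $k$ if $\mu_0$ is small. Since $\mu_j\le2^{-j}\mu_0$, we obtain

$$\|r_{k+1}\|\le\frac\kappa2+K\sum_{j=0}^k\theta_j\le\frac\kappa2+\frac{KC\mu_0^\gamma}{1-2^{-\gamma}}\le\kappa$$

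for small $\mu_0$. This completes the induction. The sequence $\{v_k\}$ converges by (4.7) and (4.15). The estimate $\|x_k-x^*\|=\Theta(\mu_k)$ follows from (4.3), applied to any active constraint.

It remains to prove (4.15). In cases (a) and (b), $d_0=\mu_0$ and $\mu_1\ge\mu_0^{7/5}$ give $\theta_0\le4\mu_0^{1/5}$.

*Case (a).* Take $\mu_0$ so small that $4K^2\mu_0^{1/35}\le1$. We show that

$$d_j\le\mu_j^{7/5}/(2K),\qquad1\le j\le k.\tag{4.16}$$

For $j=1$, (4.8) gives $d_1\le2K\mu_0^2\le2K\mu_1^{10/7}$. This suffices because $\frac{10}7-\frac75=\frac1{35}$. If (4.16) holds for some $j<k$, then (4.8) and $\mu_j\le\mu_{j+1}^{1/2}$ give

$$d_{j+1}\le\frac{\mu_j^{14/5}}{4K}+K\mu_j\mu_{j+1}\le\frac{\mu_{j+1}^{7/5}}{4K}+K\mu_{j+1}^{3/2}\le\frac{\mu_{j+1}^{7/5}}{2K}.$$

This proves (4.16). Substituting it in (4.6), we find that

$$\theta_k\le\mu_k+\mu_k^{4/5}+\mu_k^{1/5}+\mu_k\le4\mu_k^{1/5}.$$

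*Case (b).* Here $\mathcal W$ is empty and $A_{\mathcal S}(x^*)$ is nonsingular. At a point $x\in B_\rho$ that is acceptable for $\mu$, Lemma 4.2 gives

$$a_i(x^*)^T(x-x^*)=c_i(x)+O(\mu^2)=\mu/\lambda_i^*+O(\mu^2)\qquad(i\in\mathcal S).$$

Thus $x=x^*+\mu p+O(\mu^2)$ for a fixed vector $p$. Consequently $e_k=O(\mu_k\mu_{k-1})$ and $d_k\le C\mu_k^{1+1/\tau}$ for $k\ge1$. The terms of $\theta_k$ are then bounded by multiples of powers of $\mu_k$ with exponents

$$1,\qquad2+\frac2\tau-\tau,\qquad3+\frac3\tau-2\tau,\qquad5-2\tau.$$

All four are positive for $2\le\tau<\tau_*$.

*Case (c).* Here $d_k=\mu_k$. The exponents are $1$, $2-\tau$, $3-2\tau$ and $5-2\tau$, and these are positive for $\tau<3/2$. ∎

With $\mu_{k+1}=\mu_k^2$ for $k\ge1$, the iterates therefore converge Q-quadratically. So does every component of $z_k$ for which the corresponding component of $\lim v_k$ is nonzero.

Far from a solution, the iteration may fail to produce an acceptable point. One may then call an ordinary inner iteration with tolerance $\frac12\kappa\mu$ and restart the algorithm. By Theorem 4.5, no failure follows a restart that takes place in $B_\rho$ with $\mu\le\mu_{\max}$ and the weights (2.1).

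## 5 Limits on the rate

In this section, a *method* is any deterministic rule that computes $(x_{k+1},\mu_{k+1})$ from $(x_0,\mu_0)$ and the evaluations at $x_0,\ldots,x_k$. Its storage and arithmetic are unrestricted.

### 5.1 Guarantees independent of the dimension

We use the technique of choosing hidden directions in response to the method (Nemirovsky and Yudin, 1983). Arjevani, Shamir and Shiff (2019) derived $\log\log(1/\epsilon)$ lower bounds for second-order methods in this way. The cubic below fixes the order of convergence and respects our starting condition.

**Theorem 5.1.** *Let $N\ge1$, $n\ge2N+2$ and $\epsilon=\frac12\kappa\mu_0\le\frac1{100}$. For every method started at $x_0=(\mu_0,0,\ldots,0)$, there is a problem with one linear constraint and a cubic objective such that*

*(i) AS1–AS3 and strict complementarity hold at a point $x^*$, with data independent of $N$, $n$ and $\mu_0$;*

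*(ii) $\|\nabla_x\Psi(x_0,\mu_0)\|=\frac12\kappa\mu_0$ and $\|x_0-x^*\|\le(1+\kappa)\mu_0$; and*

*(iii) $\|x_k-x^*\|\ge\epsilon^{2^k}$ for $0\le k\le N$.*

*If such an $x_k$ is acceptable and within $\frac1{24}$ of $x^*$, then $\mu_k\ge\epsilon^{2^k}/(2\kappa)$.*

**Proof.** Write $x=(\xi,y)$, and minimize $\xi+\psi(y)$ subject to $\xi\ge0$, where

$$\psi(y)=\tfrac12\|y\|^2-\epsilon t_0-\sum_{j=0}^{N-1}t_j^2t_{j+1},\qquad t_j=u_j^Ty,$$

and $u_0,\ldots,u_N$ are orthonormal.

The Hessian of the cubic sum has norm at most $6\|y\|$, and its third derivative has norm at most $6$. The eigenvalues of $\nabla^2\psi$ thus lie in $[\frac12,\frac32]$ when $\|y\|\le\frac1{12}$. Since $\|\nabla\psi(0)\|=\epsilon$, there is a minimizer $y^*$ inside this ball, and $\|y^*\|\le2\epsilon$. With $x^*=(0,y^*)$ and $\lambda^*=1$, this proves (i) and (ii).

Setting $t_{N+1}^*=0$, the stationarity conditions at $y^*$ read

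$$t_0^*(1-2t_1^*)=\epsilon,\qquad t_j^*(1-2t_{j+1}^*)=(t_{j-1}^*)^2\quad(1\le j\le N).$$

Each bracket is positive, so each $t_j^*$ is positive. Each bracket is then at most one, and hence $t_j^*\ge\epsilon^{2^j}$.

We now choose the directions. Take any unit vector $u_0$. Once the method has produced $x_k=(\xi_k,y_k)$, choose $u_k$ orthogonal to $u_0,\ldots,u_{k-1}$ and to $y_1,\ldots,y_k$. This is possible because $n-1>2N$.

At $y_k$ we then have $t_j=0$ for all $j\ge k$. The terms $t_j^2t_{j+1}$ with $j\ge k$ vanish there, together with their first two derivatives. The evaluation at $x_k$ thus depends only on $u_0,\ldots,u_k$, and the construction is consistent. Finally,

$$\|y_k-y^*\|\ge|u_k^T(y_k-y^*)|=t_k^*\ge\epsilon^{2^k},$$

which is (iii). For the last claim, $\|y_k\|\le\frac1{12}$, and so $\kappa\mu_k\ge\|\nabla\psi(y_k)\|\ge\frac12\|y_k-y^*\|$. ∎

On these problems, Theorem 4.5(a) gives $\|x_{k+1}-x^*\|\le C\mu_0^{(7/5)2^k}$ for the fastest admissible sequence. For small $\mu_0$, this is at most $\epsilon^{2^k}$ for every $k$. Whatever accuracy a method can guarantee on this class in all dimensions, Algorithm 3.1 therefore reaches it with at most one more evaluation.

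### 5.2 Problems in two variables

For $\nu\in\{1,2\}$ and a smooth function $\phi$, consider the problem

$$P_\nu(\phi):\qquad\text{minimize}\quad\xi^\nu/\nu+\eta+\phi(\xi)\quad\text{subject to}\quad\xi\ge0,\quad\eta+\phi(\xi)\ge0.$$

Its solution is $(0,-\phi(0))$, and AS1–AS3 hold there. For $\nu=1$ the solution is a non-degenerate vertex. For $\nu=2$ the first constraint is weakly active.

Throughout this subsection we use the *traditional* weights. Let $\Phi_q$ be the set of smooth functions whose derivatives of orders $0,\ldots,3q$ are bounded in modulus by one. The argument for part (b) below adapts that of Brent, Winograd and Wolfe (1973) for root-finding.

**Theorem 5.2.** *Let $\nu\in\{1,2\}$, $\xi_0=\mu_0^{1/\nu}$ and $x_0=(\xi_0,\mu_0)$.*

*(a) Let $\phi(\xi)=(\xi-\xi_0)^3$. The problems $P_\nu(0)$ and $P_\nu(\phi)$ have the same evaluation at $x_0$, and both barrier gradients vanish there. There is a $\gamma>0$ such that, for small $\mu_0$, a point can be acceptable for both problems for some $\mu_1\le\frac12\mu_0$ only if*

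$$\mu_1^2\ge\gamma\mu_0^{3/\nu}.$$

*(b) Let $q\ge1$. Suppose that a method started at $x_0$ generates only acceptable points on $P_\nu(\phi)$, for every $\phi\in\Phi_q$ that vanishes at $\xi_0$ with its first two derivatives. Suppose also that its parameters on $P_\nu(0)$ satisfy $\mu_{k+1}/\mu_k\to0$. Then, for some $\gamma>0$ and all large $k$, these parameters satisfy*

$$\mu_{k+1}^2\ge\gamma\prod_{j=k-q+1}^k\mu_j^{3/\nu}.\tag{5.1}$$

**Proof.** We have $\partial\Psi/\partial\eta=1-\mu/(\eta+\phi(\xi))$. An acceptable point therefore satisfies $\eta+\phi(\xi)=\mu+O(\mu^2)$, with a constant depending only on $\kappa$. On $P_\nu(0)$ it also satisfies $|\xi^{\nu-1}-\mu/\xi|\le\kappa\mu$. Hence a point that is acceptable for both $P_\nu(0)$ and $P_\nu(\phi)$ satisfies

$$|\phi(\xi)|\le C\mu^2,\qquad\xi=\mu^{1/\nu}(1+o(1))\quad\text{as }\mu\to0.\tag{5.2}$$

(a) The first claims follow by substitution. For small $\mu_0$, the second relation in (5.2), with $\mu=\mu_1$, gives $\xi_0-\xi\ge\frac14\xi_0$. The first relation then gives the bound.

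(b) Let $(\xi_j,\eta_j)$ be the iterates on $P_\nu(0)$. Then $\xi_j>0$, $\xi_j=\mu_j^{1/\nu}(1+o(1))$ and $\xi_{j+1}/\xi_j\to0$. Fix a smooth function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For large $k$, put $l=k-q+1$ and

$$\phi_k(\xi)=\beta\,\chi(\xi/\xi_l)\prod_{j=l}^k(\xi-\xi_j)^3.$$

The derivative of $\phi_k$ of order $i\le3q$ is bounded by $C_q\beta\,\xi_l^{3q-i}$. Thus $\phi_k\in\Phi_q$ for a suitable $\beta>0$ independent of $k$.

For large $k$, every $\xi_j$ with $j<l$ exceeds $2\xi_l$. Hence $\phi_k$ vanishes with its first two derivatives at all of $\xi_0,\ldots,\xi_k$. The method therefore produces the same pair $(x_{k+1},\mu_{k+1})$ on $P_\nu(0)$ and on $P_\nu(\phi_k)$. By (5.2),

$$C\mu_{k+1}^2\ge|\phi_k(\xi_{k+1})|=\beta(1+o(1))\prod_{j=l}^k\xi_j^3,$$

which gives (5.1). ∎

For a method without memory, every step is a first step. Part (a) with $\nu=1$ thus shows that the threshold $3/2$ in Theorem 4.5(c) is sharp.

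If $\mu_{k+1}\le\mu_k^\tau$ for all large $k$, where $\tau>1$, then (5.1) implies that

$$2\tau\le\frac3\nu\sum_{j=0}^{q-1}\tau^{-j}.$$

For $\nu=1$ and $q=2$, which is the smoothness of AS1, this says that $\tau\le\tau_*$. The threshold in Theorem 4.5(b) is therefore sharp as well.

For $\nu=2$, the same inequality gives $\tau<7/4$ for every $q$. When strict complementarity fails, order two thus cannot be guaranteed with the traditional weights, and some change such as (2.1) is necessary.

## 6 Conclusions

The alternative Newton matrix of Conn, Gould and Toint supports a much faster reduction of the barrier parameter than their two-step scheme allows. Under AS1–AS3, with the weights (2.1) and near the solution, one evaluation and one factorization suffice to square the parameter while the classical stopping rule holds at every iterate. No deterministic method can guarantee a higher order per evaluation in all dimensions.

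The method must keep the individual Hessians at two points, and its analysis needs six derivatives, although only two are computed. The results are asymptotic and assume exact arithmetic; we have not tested the method numerically. We have also not determined the best order for a fixed dimension when the solution is not a non-degenerate vertex.
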